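# Implicit Differentiation under Lower-Level Uniform Convexity: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation produces the hypergradient of a bilevel problem from one lower-level solve and one linear system, whatever the upper-level dimension $d$. It breaks down when the lower-level Hessian is singular. Wu et al. (2026) proposed lower-level uniform convexity with exponent $p$ as a tractable setting of this kind, but their theorem also requires differentiability with respect to the entrywise power $[y]^{\circ(p-1)}$, which most smooth problems lack.

We remove this structural hypothesis and show that the answer depends on how $p$ compares with the smoothness order $k$ of the lower-level function. If $k>p$, the hyperobjective is differentiable almost everywhere, even if the Hessian is singular at every lower-level solution. Tikhonov-regularized hypergradients converge to the true one in $L^1$ at rate $\lambda^{1/(p-1)-1/(k-1)}$. With lower-level dimension $m$, a hypergradient at a randomly perturbed point costs $O(m(m+\log(d/\epsilon)))$ exact oracle calls, and an $\epsilon$-stationary point of a smooth hyperobjective costs $\widetilde O(m^2\epsilon^{-2})$ calls for every $p$. If $k<p$, the hyperobjective can be nowhere differentiable. Even when it is infinitely smooth and $m=1$, every randomized algorithm then needs $d^{\Omega(1)}$ calls.

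## 1 Introduction

Many learning tasks, including hyperparameter selection and data reweighting, take the form

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^m}g(x,y).\tag{1}$$

When $g(x,\cdot)$ is strongly convex, the implicit function theorem gives $\nabla\Phi$ at an oracle cost independent of $d$ (Ghadimi and Wang, 2018). This is its advantage over finite differences. When $g(x,\cdot)$ is only convex, finding small hypergradients is intractable (Chen et al., 2024).

Wu et al. (2026) looked for a tractable class between these two and proposed *lower-level uniform convexity* (LLUC). Their implicit differentiation theorem assumes in addition that $f$ and $\nabla_yg$ are differentiable functions of $[y-a]^{\circ(p-1)}$ for a fixed vector $a$. For $p>2$, this forces $\nabla_yf(x,a)=0$ and $\nabla_{yy}g(x,a)=0$ for every $x$. It excludes $f(x,y)=y$, and it excludes singularities that move with $x$. The basic question therefore remains:

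**When is uniform convexity alone enough for hypergradients to exist and to be computable without a polynomial cost in $d$?**

We show that the threshold is $k=p$, where $k$ is the smoothness order of $g$. In our convention, $k=3$ corresponds to a Lipschitz Hessian. Our contributions are the following.

- **An implicit differentiation theorem for $k>p$** (Theorem 4.1). The hyperobjective is absolutely continuous on every segment and differentiable almost everywhere. Its gradient is the limit of the classical formula for a regularized problem, at an explicit rate. No rank condition, special coordinates or definability is assumed.

- **An algorithm with logarithmic dependence on $d$** (Theorem 5.1). It estimates the true hypergradient with one lower-level solve and one linear system. If $\nabla\Phi$ is Lipschitz, it finds an $\epsilon$-stationary point in $\widetilde O(m^2\epsilon^{-2})$ calls.

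- **Failure of both conclusions for every $2<k<p$** (Theorems 4.2 and 5.2). Hypergradients may exist nowhere. When they exist and are smooth, randomized algorithms may still need $\Omega(d^{(p-k)/(12p)})$ calls. Under the usual Lipschitz-Hessian assumption, this rules out dimension-free guarantees from LLUC alone for every $p>3$.

## 2 Related Work

**Bilevel Optimization with a Singular Lower-Level Hessian.** The closest work is that of Wu et al. (2026). Their class and ours are incomparable: they allow less smoothness and treat noisy oracles, while we need no structure beyond LLUC. Under Polyak–Łojasiewicz conditions, Chen et al. (2024) obtain efficient first-order methods and Masiha et al. (2026) derive a pseudoinverse formula. Those conditions give quadratic growth away from the solution set, which LLUC does not.

**Regularization and Random Perturbation.** Regularizing the lower level is classical (Dempe and Schmidt, 1996). Chen et al. (2025) use inexact values of $\Phi$, at a cost polynomial in $d$. Yang et al. (2026) evaluate penalty directions at randomly perturbed points of definable problems and control the bias of the mean direction. We also perturb $x$, but we show that a single evaluation is close to the true hypergradient.

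**Regularity of Roots.** Ghisi and Gobbino (2013), for radicals, and Parusiński and Rainer (2018), in general, proved that continuous roots of a monic polynomial of degree $n$ with $C^{n-1,1}$ coefficients are absolutely continuous. Parusiński and Rainer (2024) proved continuity of the roots in Sobolev norms. When $m=1$ and $\partial_yg$ is such a polynomial, these results give the qualitative statements about segments in Theorem 4.1, and the same critical exponent appears in them. We treat non-polynomial systems and obtain a rate. Our proof uses Yomdin's idea of replacing a smooth map by Taylor polynomials and applying real algebraic geometry (Yomdin and Comte, 2004).

**Lower Bounds.** We borrow hidden random directions and the soft projection from Carmon et al. (2020). The gluing in Lemma B.1 is modeled on Whitney's extension construction (Whitney, 1934).

## 3 Preliminaries

Norms are Euclidean norms or the induced operator norms. For real $s\ge1$, a map has *smoothness order $s$ with constant $L$* if the following hold:

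- the map and its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$;
- the last of these is Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$.

Thus order $1$ means bounded and Lipschitz. The notation $\widetilde O$ hides logarithms, including $\log d$.

### 3.1 The Problem Class

Fix $p\ge2$, $k>2$ and $\mu,L,R>0$. Put $U=\mathbb R^d\times\{y:\|y\|\le R+1\}$.

**Assumption 3.1.**

- (i) For all $x,y,y'$, we have $g(x,y')\ge g(x,y)+\langle\nabla_yg(x,y),y'-y\rangle+\frac\mu p\|y'-y\|^p$ and $\|y^*(x)\|\le R$.
- (ii) On $U$, the map $\nabla_yg$ has smoothness order $k-1$ and $\nabla f$ has smoothness order $1$, both with constant $L$.

**Assumption 3.2.** The function $\Phi$ is differentiable and $\Phi(0)-\inf\Phi\le\Delta$. For some $\nu\in(0,1]$, we have $\|\nabla\Phi(x)-\nabla\Phi(x')\|\le L_\Phi\|x-x'\|^\nu$ whenever $\|x-x'\|\le1$.

**Remark.** Assumption 3.2 is used only for finding stationary points. Example 2 shows that this task needs some hypothesis beyond Assumption 3.1.

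An *oracle call* at $(x,y)$ returns the exact values of $f$, $g$, $\nabla f$ and $\nabla_yg$, together with the products of $\nabla_{yy}g$ and $\nabla_{xy}g$ with one unit vector.

### 3.2 Examples

Each example satisfies Assumption 3.1 for every $k$. None satisfies the power-differentiability hypothesis.

**Example 1.** Let $f=y$ and $g=(y-\sin x)^4$, so that $\Phi=\sin x$. All second derivatives of $g$ vanish at $(x,y^*(x))$. Using a pseudoinverse or a damped Hessian at that point returns $0$ instead of $\cos x$.

**Example 2.** Let $f=y^2+\sqrt{1+x^2}$ and $g=y^4/4-y\tanh x$. Then $\Phi=|\tanh x|^{2/3}+\sqrt{1+x^2}$ is not locally Lipschitz, and $|\Phi'|$ is bounded away from zero on the set where it exists.

**Example 3 (Data Hypercleaning).** Let $p\ge4$ be even, $c>0$, and $\sigma$ the sigmoid. Wu et al. (2026) consider

$$g(x,y)=\frac1d\sum_{i=1}^d\sigma(x_i)(a_i^\top y-b_i)^p+c\|y\|_p^p,$$

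with $f$ a smooth validation loss. Here $d$ is the number of training samples. If some $b_ia_i\ne0$, there is no point at which $\nabla_{yy}g=0$, so power differentiability fails.

## 4 Implicit Differentiation Theorem under LLUC Alone

For $\lambda\in(0,1]$, let $y_\lambda(x)$ minimize $g(x,y)+\frac\lambda2\|y\|^2$, and put $\Phi_\lambda(x)=f(x,y_\lambda(x))$. The classical theorem gives $\nabla\Phi_\lambda(x)=\Psi_\lambda(x,y_\lambda(x))$, where

$$\Psi_\lambda=\nabla_xf-\nabla_{xy}g\,[\nabla_{yy}g+\lambda I]^{-1}\nabla_yf.\tag{2}$$

**Theorem 4.1 (Implicit Differentiation above the Threshold).** *Suppose Assumption 3.1 holds with $k>p$, and put $\gamma=\frac1{p-1}-\frac1{k-1}$. There is a constant $K$, independent of $d$, with*

$$1\le K\le\big(2^m(2+L+R+1/\mu)\big)^{C(p,k)},\tag{3}$$

*for which the following hold.*

*(i) The maps $y^*$ and $\Phi$ are absolutely continuous on every segment and Fréchet differentiable almost everywhere.*

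*(ii) For every $x$, every unit vector $e$ and every $\lambda\in(0,1]$,*

$$\int_0^1\Big|\frac d{dt}(\Phi_\lambda-\Phi)(x+te)\Big|\,dt\le K\lambda^\gamma.$$

*(iii) If $r\in(0,1]$ and $\xi$ is uniform on $[0,r]^d$, then for every $x$,*

$$\mathbb E\|\nabla\Phi_\lambda(x+\xi)-\nabla\Phi(x+\xi)\|\le Kd\lambda^\gamma/r.$$

*Moreover, $\nabla\Phi(x)=\lim_{j\to\infty}\Psi_{2^{-j}}(x,y_{2^{-j}}(x))$ for almost every $x$.*

**Remark 1.** The exceptional null set cannot be removed. In Example 1, $\Phi_\lambda'(0)=0$ for all $\lambda$, while $\Phi'(0)=1$.

**Remark 2.** The exponent $\gamma$ is optimal for even $p\ge4$. Given $\lambda$, take

$$f=y,\qquad g=\tfrac1p(y-1)^p-\lambda y\,s(x),\qquad s(x)=\sin(\lambda^{-1/(k-1)}x).$$

With real odd roots, as $\lambda\to0$,

$$\Phi_\lambda-\Phi=\lambda^{1/(p-1)}\big[(s-1)^{1/(p-1)}-s^{1/(p-1)}+o(1)\big].$$

The bracket takes different values at $s=0$ and $s=1/2$. Hence the integral in (ii) is $\Omega(\lambda^\gamma)$.

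**Theorem 4.2 (Failure below the Threshold).** *For every $2<k<p$, there is a problem satisfying Assumption 3.1, with $d=m=1$ and $f(x,y)=y$, whose hyperobjective is nowhere differentiable.*

### 4.1 Proof Sketch

In a box of radius $\rho$, a Taylor polynomial approximates $\nabla_yg$ within $O(\rho^{k-1})$. Uniform convexity turns this into a semialgebraic approximation of $y^*$ with error $O(\rho^\beta)$, where $\beta=(k-1)/(p-1)$.

Along a line, the difference of two such approximations has boundedly many monotone pieces. Its total variation is therefore also $O(\rho^\beta)$. The number of boxes needed is about $1/\rho$ times the length of the current approximation. Halving $\rho$ thus multiplies that length by at most $1+O(\rho^{\beta-1})$, and the product of these factors converges when $k>p$. Appendix A gives the proof.

When $k<p$, we can glue together the functions $|y-h_j(x)|^p$, where $h_j$ are increasingly steep approximations of a rough function $h$. The result has smoothness order $k$ and minimizer $h(x)$. Appendix B gives the construction.

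## 5 Algorithm and Convergence Analysis

### 5.1 Algorithm Design

The bound (3) is exponential in $m$, so we take $\lambda$ very small. This is affordable because a cutting-plane method solves the lower level at a cost logarithmic in the accuracy.

**Algorithm 1: HyperGrad$(x,r,\lambda,\zeta)$**

1. Draw $\xi$ uniformly from $[0,r]^d$ and set $\tilde x=x+\xi$.
2. Use the center-of-gravity method on $\{\|y\|\le R\}$ to find $\hat y$ minimizing $g(\tilde x,y)+\frac\lambda2\|y\|^2$ up to additive error $\zeta$.
3. Return $\tilde x$ and $q=\Psi_\lambda(\tilde x,\hat y)$.

**Algorithm 2: Normalized Hypergradient Descent**

1. Set $x_0=0$ and $\eta=\min\{1,(\epsilon/(8L_\Phi))^{1/\nu}\}$.
2. For $t=0,1,\dots,\lceil3\Delta/(\epsilon\eta)\rceil$, obtain $q_t$ from Algorithm 1 at $x_t$ with $r=\eta/\sqrt d$. If $\|q_t\|\le3\epsilon/4$, return $x_t$. Otherwise set $x_{t+1}=x_t-\eta q_t/\|q_t\|$.

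### 5.2 Main Results

**Theorem 5.1.** *Suppose Assumption 3.1 holds with $k>p$, and let $\epsilon,\delta,r\in(0,1]$. For the choices of $\lambda$ and $\zeta$ in Appendix C, each of the following holds with probability at least $1-\delta$.*

*(i) Algorithm 1 returns a point $\tilde x$ at which $\Phi$ is differentiable and a vector $q$ with $\|q-\nabla\Phi(\tilde x)\|\le\epsilon$. Its number of oracle calls is*

$$O\Big(m\Big(m+\log\frac d{r\epsilon\delta}\Big)\Big).$$

*(ii) If Assumption 3.2 also holds, Algorithm 2 returns $x$ with $\|\nabla\Phi(x)\|\le\epsilon$. Its number of oracle calls is*

$$O\Big(\epsilon^{-1-1/\nu}\,m\Big(m+\log\frac d{\epsilon\delta}\Big)\Big).$$

**Remark.** The algorithm uses $p$ only to choose $\lambda$, and any smaller $\lambda$ also works. Write $\Lambda=m+\log(d/(r\epsilon\delta))$. The choice $\lambda=e^{-\Lambda^2}$ needs no knowledge of $p$ or $\mu$. It is valid once $\Lambda$ exceeds a problem-dependent constant, and it costs one extra factor of $\Lambda$.

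**Theorem 5.2.** *Let $2<k<p$. There is $c>0$ such that, for all large $d$, there is a distribution over problems with $m=1$ with the following properties.*

*(i) Assumptions 3.1 and 3.2 hold with $\nu=1$ and constants depending only on $p$ and $k$. For each order $i\ge1$, the derivative $D^i\Phi$ is bounded independently of $d$.*

*(ii) A randomized algorithm making at most $c\,d^{(p-k)/(12p)}$ calls finds a point with $\|\nabla\Phi\|\le1/4$ with probability at most $1/5$. The same holds for estimating $\nabla\Phi$ within $1/4$ at some point of norm at most $1/10$.*

*This remains true if each call returns all derivatives of $f$ and $g$ of order less than $k$.*

**Remark.** Under Assumption 3.2, finite differences give an upper bound that is nearly linear in $d$ for any $k$. At fixed small accuracy and fixed $m$, the complexity is therefore $O(\log d)$ above the threshold and $d^{\Theta(1)}$ below it.

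Theorem 5.1 uses both randomization and an exact oracle. Neither can be dropped.

**Proposition 5.3.** *Let $p\ge4$ be even and $k>2$ arbitrary. Consider finding a point with $\|\nabla\Phi\|\le1/4$ under Assumptions 3.1 and 3.2, with $m=\nu=1$. Deterministic algorithms need $\Omega(d)$ calls. Randomized algorithms need $\Omega(d^{1/4})$ calls if the oracle may add unbiased noise that is bounded on $U$.*

### 5.3 Proof Sketch

Theorem 5.1 follows from Theorem 4.1(iii) and Markov's inequality.

For Theorem 5.2, we hide a unit vector $v$ made of many independent blocks and apply the gluing construction. At fine scales, $h_j$ is a sum of randomly shifted staircases, one for each block. A query exposes a block only by landing on one of its narrow steps, and a counting argument shows that $N$ queries expose $O(N)$ blocks. At coarse scales, $h_j$ is thresholded so that, at the queried points, it depends only on blocks already exposed. Most of $v$ stays hidden. Appendices C and D give the proofs.

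## 6 Conclusion

Uniform convexity with exponent $p$ supports implicit differentiation when the lower level has smoothness order above $p$. Below that order, hypergradients may fail to exist, and computing those that do exist costs a power of the dimension. We leave open the critical case $k=p$, the exact power of $d$ below the threshold, and the best dependence on $m$.

## Appendix A: Proof of Theorem 4.1

Put $\beta=(k-1)/(p-1)>1$, $y_0=y^*$ and $G_\lambda=\nabla_yg+\lambda y$ for $\lambda\in[0,1]$. The letter $K$ denotes a quantity satisfying (3), which may change from line to line.

### A.1 Local Semialgebraic Models

**Lemma A.1.** *We have $\|y_\lambda(x)\|\le R$ and*

$$\|y-y_\lambda(x)\|\le K\|G_\lambda(x,y)\|^{1/(p-1)}.\tag{4}$$

*Consequently,*

$$\|y_\lambda(x)-y_0(x)\|\le K\lambda^{1/(p-1)},\qquad\|y_\lambda(x)-y_\lambda(x')\|\le K\|x-x'\|^{1/(p-1)}.$$

*Proof.* Comparing the regularized objective at $y_\lambda$ and $y_0$ gives $\|y_\lambda\|\le\|y_0\|$. Adding the uniform convexity inequality to its copy with $y$ and $y'$ exchanged gives

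$$\langle G_\lambda(x,y)-G_\lambda(x,y'),y-y'\rangle\ge\tfrac{2\mu}p\|y-y'\|^p.$$

Taking $y'=y_\lambda(x)$ proves (4). The consequences follow by applying (4) at $y=y_0(x)$ and at $y=y_\lambda(x')$. ∎

Fix $\lambda$, a center $x_0$, a radius $\rho\in(0,1]$ and a coordinate $i$. Let

$$\mathcal B=\{(x,y):\|x-x_0\|\le\rho,\ \|y-y_\lambda(x_0)\|\le\rho\}\subset U.$$

Let $P$ be the Taylor polynomial of $G_\lambda$ of degree $\lceil k\rceil-2\ge1$ at the center of $\mathcal B$. On $\mathcal B$ we have $\|G_\lambda-P\|\le\tau:=L(2\rho)^{k-1}$. Define

$$Z=\{(x,y)\in\mathcal B:\|P(x,y)\|^2\le\tau^2\},\qquad w(x)=\max\{y_i:(x,y)\in Z\}.$$

We call $w$ a *local model*. Its domain is the projection of $Z$.

**Lemma A.2.** *The model $w$ is defined at every $x$ with $(x,y_\lambda(x))\in\mathcal B$. Throughout its domain, $|w(x)-y_\lambda(x)_i|\le K\rho^\beta$.*

*Proof.* A zero of $G_\lambda$ in $\mathcal B$ belongs to $Z$. On $Z$ we have $\|G_\lambda\|\le2\tau$, so (4) applies. ∎

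**Lemma A.3.** *Consider a signed sum of at most four local models on a segment where all are defined. The segment splits into at most $2^{C(k)m}$ points and intervals on which the sum is continuous and monotone.*

*Proof.* We use quantifier elimination (Basu et al., 2006, Theorem 14.16) in two forms.

- (a) Take a formula with two free variables, one block of $m$ quantifiers, and boundedly many polynomials of bounded degree. It has a quantifier-free equivalent with $2^{O(m)}$ polynomials of degree $2^{O(m)}$.
- (b) If the total number of variables is bounded, elimination increases the number and degrees of the polynomials only polynomially.

Parametrize the segment by $x(t)$. The hypograph of a model is

$$\{(t,u):\exists y\ \ (x(t),y)\in Z,\ y_i\ge u\},$$

so (a) applies to it.

Call $t$ regular if, on a neighborhood of $t$, the sum is continuous and either constant or strictly monotone. A semialgebraic function has finitely many irregular points. They are defined from the hypographs by a formula in boundedly many variables. By (b), they lie among the roots of $2^{O(m)}$ nonzero univariate polynomials of degree $2^{O(m)}$. ∎

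### A.2 Approximation in Total Variation

Let $\operatorname{Var}$ denote pointwise total variation on $[0,1]$. A scalar function with $N$ monotone pieces and absolute value at most $a$ has variation at most $4Na$.

**Lemma A.4.** *Fix $x$, a unit vector $e$ and $\lambda\in[0,1]$. Write $y(t)=y_\lambda(x+te)$ and $\rho_j=2^{-j}$. For every $j\ge0$, there are a partition of $[0,1]$ into at most $K/\rho_j$ intervals and a map $w_j$, whose coordinates are local models on each interval, such that*

$$\sup\|y-w_j\|\le K\rho_j^\beta,\qquad\operatorname{Var}(y-w_j)\le K\rho_j^{\beta-1}.$$

*Proof.* Set $t_0=0$. Let $t_{a+1}$ be the first $t>t_a$ at which $t=1$, or $t-t_a=\rho_j$, or $\|y(t)-y(t_a)\|=\rho_j$. Let $N_j$ be the number of intervals obtained. On the interval starting at $t_a$, define $w_j$ by the models with center $x+t_ae$ and radius $\rho_j$.

By Lemmas A.1–A.3, there is a fixed $K_1$ satisfying (3) such that, for all $j$,

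$$N_j\le K_1\rho_j^{1-p},\qquad\sup\|y-w_j\|\le K_1\rho_j^\beta,\qquad\operatorname{Var}(w_j)\le K_1N_j,\tag{5}$$

$$\operatorname{Var}(w_{j+1}-w_j)\le K_1(N_j+N_{j+1})\rho_j^\beta.\tag{6}$$

For (6), apply Lemma A.3 on the common refinement of the two partitions.

We now improve the bound on $N_j$. Let $j_0$ be the first index with $K_1\rho_{j_0}^{\beta-1}\le1/8$. Then $2^{j_0}\le K$. By (5), we have $\operatorname{Var}(w_{j_0})\le K$, and $N_j\le K$ for $j\le j_0$.

Take $j\ge j_0$, and consider the intervals of levels $j$ and $j+1$. At most $2+3/\rho_j$ of them end because of the first two stopping rules. Across each of the others, $y$ changes by at least $\rho_j/2$. Since $\sup\|y-w_j\|\le\rho_j/8$, the map $w_j$ changes there by at least $\rho_j/4$. Hence

$$N_j+N_{j+1}\le8\big(1+\operatorname{Var}(w_j)\big)/\rho_j.\tag{7}$$

Combining (6) and (7) gives

$$1+\operatorname{Var}(w_{j+1})\le\big(1+\operatorname{Var}(w_j)\big)\big(1+8K_1\rho_j^{\beta-1}\big).$$

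The product of the last factors over $j\ge j_0$ is at most $\exp(1/(1-2^{1-\beta}))$. Thus $\operatorname{Var}(w_j)\le K$, and $N_j\le K/\rho_j$ for all $j$.

Now (6) gives $\operatorname{Var}(w_{j+1}-w_j)\le K\rho_j^{\beta-1}$. Since $w_j\to y$ uniformly, summing this geometric series proves the lemma. ∎

**Absolute continuity.** Each $w_j$ is bounded and semialgebraic. Its distributional derivative is therefore an integrable function plus finitely many atoms. Since $\operatorname{Var}(y-w_j)\to0$, the derivative of $y$ has no singular continuous part. It has no atoms because $y$ is continuous. So $y$ is absolutely continuous, and the case $j=0$ gives $\operatorname{Var}(y)\le K$. Composition with $f$ preserves absolute continuity.

**Proof of (ii).** Let $w_j^\lambda$ and $w_j^0$ be the approximations of $y_\lambda$ and $y_0$ from Lemma A.4. Each coordinate of $w_j^\lambda-w_j^0$ has at most $K/\rho_j$ monotone pieces and is bounded by $K(\lambda^{1/(p-1)}+\rho_j^\beta)$. Therefore

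$$\operatorname{Var}(y_\lambda-y_0)\le K\rho_j^{-1}\big(\lambda^{1/(p-1)}+\rho_j^\beta\big).$$

Choose $j$ with $\rho_j\le\lambda^{1/(k-1)}<2\rho_j$. The right side is then at most $K\lambda^\gamma$. By the chain rule,

$$\operatorname{Var}(\Phi_\lambda-\Phi)\le L\sup\|y_\lambda-y_0\|\,\big(1+\operatorname{Var}(y_0)\big)+L\operatorname{Var}(y_\lambda-y_0)\le K\lambda^\gamma.\qquad∎$$

### A.3 Differentiability Almost Everywhere

By absolute continuity and Fubini's theorem, $y^*$ has partial derivatives almost everywhere. For such a map, almost all of $\mathbb R^d$ is covered by countably many compact sets on which it is Lipschitz (Federer, 1969, 3.1.4 and 3.1.8). Fix one such set $E$, with Lipschitz constant $A\ge1$, and one coordinate $u$ of $y^*$. In this subsection, implied constants may depend on everything except the scale $\rho$ and the choice of ball.

Stepanov's theorem (Federer, 1969, 3.1.9) states that $u$ is differentiable at almost every point $x$ where

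$$\limsup_{x'\to x}\frac{|u(x')-u(x)|}{\|x'-x\|}<\infty.\tag{8}$$

It suffices to prove (8) almost everywhere on $E$.

For $\rho=2^{-j}$, cover $E$ by $O(\rho^{-d})$ balls of radius $\rho/A$ with centers in $E$. For one such ball $B$, let $w$ be the local model of $u$ with the same center and radius $\rho$. It is defined on $E\cap B$.

Let $W$ be the open set of points near which $w$ is defined and $C^1$. Since $w$ is semialgebraic, $W$ contains almost all of its domain. Put

$$\Omega=\{x\in W:|\partial_aw(x)|<2A\text{ for all }a\le d\}.$$

By quantifier elimination, these sets have semialgebraic descriptions of size bounded in terms of $d,m,k$. Call $x\in E\cap B$ *bad* if the ball of radius $\rho^\beta$ around $x$ is not contained in $\Omega$. There are two kinds of bad points.

*Bad points in $\Omega$.* These lie within $\rho^\beta$ of $\partial\Omega$, which is contained in the zero set of a nonzero polynomial of bounded degree. Inside a ball of radius $\rho$, the $t$-neighborhood of such a zero set has volume $O(t\rho^{d-1})$ for $t\le\rho$ (Wongkew, 1993). These points therefore have measure $O(\rho^{d-1+\beta})$.

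*Bad points outside $\Omega$.* Almost all of these lie in $\{x\in W:|\partial_aw|\ge2A\}$ for some $a$. A line parallel to the $a$-th axis meets this set in boundedly many intervals, and $\partial_aw$ has constant sign on each. If two points of $E$ lie in one such interval at distance $t$, Lemma A.2 gives

$$2At\le At+O(\rho^\beta).$$

Thus $t=O(\rho^\beta)$. By Fubini's theorem, these points also have measure $O(\rho^{d-1+\beta})$.

Summing over the balls, the bad points at scale $\rho$ have measure $O(\rho^{\beta-1})$. By the Borel–Cantelli lemma, almost every $x\in E$ is bad at only finitely many scales. At each remaining scale, the gradient bound on $\Omega$ and Lemma A.2 give

$$|u(x')-u(x)|=O(\rho^\beta)\qquad\text{whenever }\|x'-x\|<\rho^\beta.$$

The radii $2^{-j\beta}$ decrease geometrically, so (8) follows. This completes the proof of (i).

**Proof of (iii).** Bound the Euclidean norm by the sum of the absolute values of the coordinates. For coordinate $a$, condition on all entries of $\xi$ except the $a$-th and apply (ii). Each coordinate contributes at most $K\lambda^\gamma/r$. These bounds are summable over $\lambda=2^{-j}$, which gives convergence almost everywhere on every cube. ∎

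## Appendix B: Proof of Theorem 4.2

Let $2<k<p$, $\ell=\lceil k\rceil-1$ and $\omega=2^{p/k}>2$.

**Lemma B.1 (Gluing).** *There is an absolute constant $c_0\in(0,1/4)$ with the following property. Suppose $h:\mathbb R^d\to[-1,1]$ and $h_0,h_1,\ldots\in C^\infty(\mathbb R^d)$ satisfy*

$$|h_j-h|\le c_02^{-j},\qquad\|D^ih_j\|\le A\,2^{-j}\omega^{ij}\quad(1\le i\le\ell+1).\tag{9}$$

*Then there is $g:\mathbb R^d\times\mathbb R\to\mathbb R$ with the following properties.*

*(a) Assumption 3.1(i) holds with $y^*=h$ and $R=1$, and $g$ has smoothness order $k$ on $U$. The constants depend only on $p,k,A$.*

*(b) If $y=h(x)$, all derivatives of $g$ of order at most $\ell$ vanish at $(x,y)$.*

*(c) If $y\ne h(x)$, let $a$ be the least integer $j\ge0$ with $2^j|y-h(x)|>1/2$. Near $(x,y)$, the function $g$ is given by a fixed formula in $a$, $y$ and $h_a,\dots,h_{a+3}$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Define

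$$\chi_j=\chi\big(2^j(y-h_j(x))\big),\qquad\psi=y-h_0-\sum_{j\ge0}\chi_j\,(h_{j+1}-h_j),\qquad g=\frac{|\psi|^p}p.$$

Write $e=y-h(x)$. If $e=0$, the sum telescopes and $\psi=0$.

Suppose $e\ne0$. Near $(x,y)$, we have $\chi_j=1$ if $2^j|e|\le1/2$, and $\chi_j=0$ if $2^j|e|\ge4$. Hence, locally,

$$\psi=y-h_a-\sum_{j=a}^{a+2}\chi_j\,(h_{j+1}-h_j).\tag{10}$$

This proves (c). We have $2^{-a}<2|e|$, and only terms with $2^j|e|<4$ contribute to the sum. For small enough $c_0$, it follows that

$$|\psi-e|\le\frac{|e|}{10},\qquad|\psi_y-1|\le\frac1{10},\qquad|\psi_{yy}|\le\frac1{10|e|}.\tag{11}$$

*Smoothness.* On $U$ we have $|e|\le3$, so $|\psi|\asymp|e|\asymp2^{-a}$. By (9) and (10), $\|D^i\psi\|\le C2^{-a}\omega^{ia}$. Put $\sigma=|e|^{p/k}\asymp\omega^{-a}$. The chain rule gives

$$\|D^ig\|\le C2^{-ap}\omega^{ia}\le C\sigma^{k-i}\qquad(0\le i\le\ell+1,\ e\ne0).\tag{12}$$

Next, (9) implies $|h(x)-h(x')|\le C2^{-j}(1+\omega^j\|x-x'\|)$ for all $j$. Taking $\omega^{-j}\asymp\|x-x'\|$ when $\|x-x'\|\le1$ shows that $e$ is Hölder on $U$ with exponent $k/p$.

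Thus $\sigma\le Ct$ at distance $t$ from a zero of $e$. By (12) and induction on the order, the derivatives of $g$ up to order $\ell$ exist and vanish at each such zero. This proves (b).

Now take $z,z'\in U$ at distance $t$, and let $c>0$ be a small constant.

- If $t\le c\,\sigma(z)$, then $\sigma\asymp\sigma(z)$ on the segment between them. By (12), $\|D^\ell g(z)-D^\ell g(z')\|\le Ct\,\sigma(z)^{k-\ell-1}\le Ct^{k-\ell}$.
- Otherwise $\sigma(z),\sigma(z')\le Ct$, and (12) bounds both derivatives by $Ct^{k-\ell}$.

So $g$ has smoothness order $k$.

*Convexity.* By (11),

$$g_{yy}=|\psi|^{p-2}\big((p-1)\psi_y^2+\psi\psi_{yy}\big)\ge0.7\,(0.9|e|)^{p-2}.$$

Hence $g(x,y)-c_p|y-h(x)|^p$ is convex in $y$ for some $c_p>0$. Since $|\cdot|^p$ is uniformly convex with exponent $p$, so is $g(x,\cdot)$. Its minimizer is its zero, $h(x)$. ∎

**Proof of Theorem 4.2.** Take $h(x)=c_0\sum_{j\ge1}2^{-j}\cos(\omega^jx)$, and let $h_j$ be its partial sums, with $h_0=0$. Condition (9) holds because $\omega>2$. With $f=y$, Lemma B.1 gives $\Phi=h$.

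Hardy (1916) proved that $\sum_ja^j\cos(b^jx)$ has no finite derivative at any point when $0<a<1$ and $ab\ge1$. This applies with $a=1/2$ and $b=\omega$. ∎

## Appendix C: Proof of Theorem 5.1

**(i)** Choose $\lambda=(r\epsilon\delta/(2Kd))^{1/\gamma}$. By Theorem 4.1 and Markov's inequality, with probability at least $1-\delta$ the function $\Phi$ is differentiable at $\tilde x$ and

$$\|\nabla\Phi_\lambda(\tilde x)-\nabla\Phi(\tilde x)\|\le\epsilon/2.$$

Strong convexity of the regularized problem gives $\|\hat y-y_\lambda(\tilde x)\|\le\sqrt{2\zeta/\lambda}$. The inverse in (2) has norm at most $1/\lambda$. The derivatives in (2) are bounded and Hölder with exponent $\alpha=\min\{1,k-2\}$. Therefore

$$\|q-\nabla\Phi_\lambda(\tilde x)\|\le C\lambda^{-2}(2\zeta/\lambda)^{\alpha/2}.$$

Choose $\zeta$ to make the right side equal to $\epsilon/2$. By (3), $\log(1/\zeta)=O(m+\log(d/(r\epsilon\delta)))$.

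For a bounded convex function on a convex body in $\mathbb R^m$, the center-of-gravity method reaches error $\zeta$ in $O(m\log(1/\zeta))$ calls (Bubeck, 2015, Theorem 2.1). Forming $\nabla_{yy}g$ takes $m$ more calls, and the product with $\nabla_{xy}g$ takes one.

**(ii)** Let $T=\lceil3\Delta/(\epsilon\eta)\rceil+1$. Apply (i) at each iteration with accuracy $\epsilon/8$ and failure probability $\delta/T$. With probability at least $1-\delta$, all calls succeed.

Since $\|\xi\|\le\eta$, we then have $\|q_t-\nabla\Phi(x_t)\|\le\epsilon/4$. If the algorithm returns $x_t$, it follows that $\|\nabla\Phi(x_t)\|\le\epsilon$.

Otherwise $\|q_t\|>3\epsilon/4$, and $\|\nabla\Phi-q_t\|\le3\epsilon/8$ on the segment $[x_t,x_{t+1}]$. The step decreases $\Phi$ by at least $3\epsilon\eta/8$. This cannot happen $T$ times, and $T=O(\epsilon^{-1-1/\nu})$. ∎

## Appendix D: Proofs of the Lower Bounds

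### D.1 The Hyperobjective

For a unit vector $v$, define

$$s(x)=\sqrt{1+\|x\|^2},\qquad\pi(x)=\frac x{s(x)},\qquad h(x)=\langle v,\pi(x)\rangle,\qquad f(x,y)=s(x)-y.$$

Each derivative of $\pi=\nabla s$ is bounded independently of $d$. If $y^*=h$, then $\Phi=s-h$ has the regularity claimed in Theorem 5.2(i), with $\Delta=1$. Moreover,

$$\nabla\Phi=\pi-\frac vs+\frac{h\,\pi}s,\qquad\Big\|\pi-\frac vs\Big\|^2=1-\frac{2h}s.$$

So $|h(x)|\le1/4$ implies $\|\nabla\Phi(x)\|\ge2^{-1/2}-1/4>1/4$.

Also, $\|\nabla\Phi(x)+v\|\le1/4$ when $\|x\|\le1/10$. A successful gradient estimate $q$ therefore has $\|q+v\|\le1/2$, which gives $h(-q)>1/4$.

For both tasks, it suffices to show that the algorithm cannot find a point with $|h|>1/4$.

### D.2 The Hard Instance for Theorem 5.2

Count the output point as a last query, and let $N$ be the total number of queries. Put

$$M=256N^2,\qquad\theta=M^{-5/2},\qquad\varepsilon_j=c_02^{-j}.$$

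Let $j_*$ be the least integer with $(\omega/2)^{j_*}\ge M^3$, and put $\kappa=\varepsilon_{j_*}/(8\sqrt M)$.

Select $M$ disjoint blocks of $D=\lfloor d/M\rfloor$ coordinates. Let $v_1,\dots,v_M$ be independent uniform unit vectors, one in each block. Set

$$v=M^{-1/2}\sum_iv_i,\qquad u_i(x)=\langle v_i,\pi(x)\rangle.$$

Then $h=M^{-1/2}\sum_iu_i$ and $\sum_iu_i^2\le1$. We require

$$D-N\ge10NM\kappa^{-2}.\tag{13}$$

Since $2^{j_*}\le2M^{3k/(p-k)}$, this holds when $d\ge CN^{7+12k/(p-k)}$. In particular, it holds when $N\le c\,d^{(p-k)/(12p)}$ for a small constant $c$.

**Coarse levels ($j<j_*$).** Fix a smooth function $\tau$ with $\tau(t)=0$ for $|t|\le1/2$, $\tau(t)=t$ for $|t|\ge1$, and $|\tau(t)-t|\le1$. Put $\tau_j(t)=\varepsilon_j\tau(t/\varepsilon_j)$ and

$$b_j=M^{-1/2}\sum_i\tau_j(u_i),\qquad h_j=b_j+\tau_j(h-b_j).$$

Then $|h_j-h|\le\varepsilon_j$. As a function of $u=(u_1,\dots,u_M)$, the $n$-th derivative of $h_j$ has norm at most $C_n\varepsilon_j^{1-n}$.

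**Fine levels ($j\ge j_*$).** Fix a smooth nondecreasing function $S$ with $S(t)=\lfloor t\rfloor$ whenever $\operatorname{dist}(t,\mathbb Z)\ge\theta$, and with $|S^{(n)}|\le C_n\theta^{-n}$ for $n\ge1$. Draw independent uniform offsets $o_{ji}\in[0,1)$. Put $r_j=\varepsilon_j/(2\sqrt M)$ and

$$h_j=\frac{r_j}{\sqrt M}\sum_iS(u_i/r_j+o_{ji}).$$

Since $|S(t+o_{ji})-t|\le2$, we have $|h_j-h|\le\varepsilon_j$. The $n$-th derivative in $u$ has norm at most

$$C_nr_j(r_j\theta)^{-n}\le C_n'2^{-j}(2^jM^3)^n\le C_n'2^{-j}\omega^{nj}.$$

The derivatives of $x\mapsto u(x)$ are bounded independently of $d$ and $M$. So (9) holds at all levels with $A=A(p,k)$. Let $g$ be given by Lemma B.1. This proves Theorem 5.2(i).

### D.3 Proof of Theorem 5.2(ii)

Fix the algorithm's random seed. We run the algorithm against a simulator that receives limited information.

Say that $x$ *hits* a pair $(j,i)$, with $j\ge j_*$, if

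$$\operatorname{dist}\big(u_i(x)/r_j+o_{ji},\ \mathbb Z\big)\le\theta.$$

On a query $(x,y)$, the simulator acts as follows.

1. It is told $u_1(x),\dots,u_M(x)$, and so it knows $h(x)$. If $y=h(x)$, it answers by Lemma B.1(b). Otherwise it determines the four levels in Lemma B.1(c).

2. For each fine level $j$ among these, every hit pair $(j,i)$ becomes *exposed*: the simulator is told $o_{ji}$ and $v_i$. We then also call block $i$ exposed.

3. For each such level, it is told the integer
$$n_j=\sum_{i:\ (j,i)\text{ not hit}}\big(\lfloor u_i/r_j+o_{ji}\rfloor-\lfloor u_i/r_j\rfloor\big)\in\{0,\dots,M\}.$$
Terms that are not hit are locally constant, so it now knows $h_j$ near $x$.

4. For each coarse level, it replaces $h_j$ by $M^{-1/2}\sum_{i\text{ exposed}}\tau_j(u_i)$. It then answers using (10) and the known function $f$.

**Lemma D.1.** *With probability at least $9/10$, fewer than $4N$ pairs are exposed.*

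*Proof.* Condition on all the $v_i$. Order first exposures by query, then level, then block. A run with at least $4N$ exposures has a *record*, consisting of two lists:

- the integers $n_j$ it receives, padded with zeros to length $4N$;
- for each of its first $4N$ exposures, the query number, the position of the level among the four, and the block.

There are at most $(M+1)^{4N}(4NM)^{4N}$ records.

Fix a record. Consider a forced run that takes the integers and the new exposures from the record, and reads the true offset of a pair only when that pair is exposed. Hits of previously exposed pairs are computed from their known offsets. Stop at exposure number $4N$, and abort if the record names an invalid or already exposed pair.

In the forced run, each newly exposed pair and the current query are determined by the offsets read earlier. The new offset is therefore still uniform, and the pair is actually hit with conditional probability $2\theta$.

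If the simulated run has this record, it agrees with the forced run up to the stopping point, and all $4N$ pairs are hit. This has probability at most $(2\theta)^{4N}$. A union bound over records gives

$$\big((M+1)\cdot8NM\theta\big)^{4N}=\Big(\frac{M+1}{2M}\Big)^{4N}<\frac1{10}.\qquad∎$$

**Lemma D.2.** *With probability at least $9/10$, every query satisfies $|u_i|\le\kappa$ for every block $i$ not exposed before that query.*

*Proof.* Fix $i$, and condition on the offsets and the other blocks. Until block $i$ is exposed, the run depends on $v_i$ only through the numbers $\langle v_i,\pi(x_t)\rangle$.

Apply Gram–Schmidt to the projections of the vectors $\pi(x_t)$ onto block $i$, obtaining $q_1,\dots,q_N$. Set $q_t=0$ if there is no new direction or if the block was exposed before query $t$. Before exposure, the component of $v_i$ orthogonal to the earlier directions is rotation invariant given the past. Hence

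$$\mathbb E\langle v_i,q_t\rangle^2\le\frac1{D-N}.$$

Since $\|\pi\|\le1$, each relevant value of $u_i^2$ is at most $\sum_t\langle v_i,q_t\rangle^2$. Markov's inequality, a union bound over $i$, and (13) finish the proof. ∎

Both conclusions hold with probability at least $4/5$. On this event, at most $4N=\sqrt M/4$ blocks are ever exposed.

Fix a query and a coarse level $j$. Since $\kappa<\varepsilon_j/2$, every unexposed block has $\tau_j(u_i)=0$ near the query. Furthermore,

$$|h-b_j|\le M^{-1/2}(4N\varepsilon_j+M\kappa)\le\tfrac38\varepsilon_j,$$

so $\tau_j(h-b_j)$ also vanishes near the query. The replacement in step 4 is therefore exact. By induction on the queries, the simulated run equals the run on the true instance.

At every query of this run, including the output, the Cauchy–Schwarz inequality gives

$$|h|\le M^{-1/2}\big(\sqrt{4N}+M\kappa\big)\le\tfrac18+\tfrac18.$$

By Section D.1, the algorithm fails. ∎

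### D.4 Proof of Proposition 5.3

Use $f$ and $h$ from Section D.1, with

$$g(x,y)=\frac{y^p}p-y\,h(x)^{p-1}.$$

Then $y^*=h$, and Assumption 3.1 holds for every $k$ with constants independent of $d$. Since $p\ge4$, the term $y\,h^{p-1}$ and its first two derivatives vanish where $h=0$ and are $O(|h|)$ on $U$.

*Deterministic algorithms.* Run the algorithm for at most $d-2$ calls with the lower-level function $y^p/p$. Choose $v$ orthogonal to all its upper-level queries and to its output. The run on the true instance is identical, and $h=0$ at the output.

*Noisy oracles.* Let $v$ be uniform on the sphere and put $\vartheta=d^{-1/4}$. Where $|h(x)|\le\vartheta$, the oracle multiplies the term $y\,h^{p-1}$ by $B/\vartheta$, with $B$ a fresh Bernoulli variable of mean $\vartheta$. Elsewhere it is exact. This noise is unbiased and bounded on $U$.

Compare with the run on $y^p/p$. Each of its $N$ points, including the output, has $|h|>\vartheta$ with probability at most $1/(d\vartheta^2)\le\vartheta$. So, with probability at least $1-2N\vartheta$, the two runs agree and $|h|\le\vartheta$ at the output. For $d\ge256$ this output fails, so constant success probability requires $N=\Omega(d^{1/4})$. ∎
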